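# A Perturbed Primal-Proximal Heuristic Nearly Attains the Worst-Case Duality Gap for Smoothable Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-proximal heuristic seeks a primal solution by adding a quadratic term to the cost and repeating Lagrangian relaxation. We prove a guarantee for a variant in which the penalty is smoothed, the proximal parameter is doubled in stages, and the steps are randomly perturbed and averaged. The domain is any compact set, the cost is any lower semicontinuous function, and the linking constraints are penalized by a norm.

Let $\gamma$ bound the duality gap over all right-hand sides and all scaled, linearly tilted and proximized versions of the cost. The variant returns a point whose expected value exceeds the dual bound by at most $11\gamma\sqrt{\kappa\log_2R}$. Here $R$ is the ratio of a trivial bound on the gap to $\gamma$, and $\kappa$ is a smoothing constant of the norm: $1$ for the Euclidean norm, $2\ln(2m)$ for the maximum norm on $\mathbb R^m$. The number of Lagrangian minimizations is polynomial in $R$ and in the dimension. When the norm is given by an oracle, the factor $\sqrt\kappa$ is necessary for $\kappa\le m/\ln^2m$.

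**Key words.** Proximal algorithm, Lagrangian relaxation, primal recovery, duality gap, discrepancy

## 1. Introduction, Motivation

After a Lagrangian dual has been solved, a primal solution must still be produced. For the French unit-commitment problem, Dubost, Gonzalez and Lemaréchal [12] add to the cost a term $r\|z-y\|^2$, centered at the relaxed solution, and dualize again. The idea goes back to Bertsekas [4], and it keeps the subproblems decomposed.

Daniilidis and Lemaréchal [8] asked what can be proved about this heuristic, and their answer was largely negative. A small $r$ reproduces the relaxed solution. A large $r$ turns every feasible point into a local minimum. The algorithm may also stall at a "parasitic" point, which belongs only to the convex hull of the domain.

We show that a modified form of the heuristic has a general guarantee. Our problem is

$$\min\ f(z):=g(z)+|Az-c|\,,\qquad z\in Z\,, \tag{1.1}$$

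where $Z\subset\mathbb R^N$ is nonempty and compact, $g:Z\to\mathbb R$ is lower semicontinuous, and $|\cdot|$ is a norm on $\mathbb R^m$. The Euclidean norm is written $\|\cdot\|$. Hard inequality constraints are treated in §3.6.

### 1.1. The General Idea: Mixtures and Their Variance

A *mixture* is a finitely supported probability measure $\mu$ on $Z$, and $\bar\mu$ denotes its mean. By the convexification effect of duality [17], the Lagrangian bound of (1.1) is

$$v_c:=\max_{|\lambda|_*\le1}\ \min_{z\in Z}\{g(z)+\lambda^\top(Az-c)\}=\min_\mu\{\mathbb E_\mu g+|A\bar\mu-c|\}\,.$$

We let the proximal term act on $Pz$, where $P:\mathbb R^N\to\mathbb R^n$ is linear. The algorithm accesses $Z$ through the *Lagrangian oracle*, which solves

$$\min_{z\in Z}\ \{g(z)+\lambda^\top Az+r\|Pz-y\|^2\} \tag{1.2}$$

for given $\lambda$, $r$ and $y$. The following assumption is in force throughout.

**Assumption 1.1.** *Each fiber $\{z\in Z:Pz=u\}$ is convex, and $g$ is convex on it. The set $PZ$ has diameter at most $1$. For some $\Omega>0$ and all $z,z'\in Z$,*

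$$|A(z-z')|\le\Omega\,,\qquad\text{and}\qquad |A(z-z')|\le\Omega\|P(z-z')\|\ \text{ if }Pz\ne Pz'\,.$$

This assumption only restricts the choice of $P$. Three choices are of interest.

a) For any compact $Z$ with at least two points, take $P=I/\operatorname{diam}Z$ and $\Omega=\|A\|\operatorname{diam}Z$, with the appropriate operator norm.

b) Suppose that $Z$ consists of the points of a compact convex set whose first $n$ coordinates are 0-1, and that $g$ is convex. Take for $Pz$ these coordinates divided by $\sqrt n$, and $\Omega=\sqrt n\operatorname{diam}AZ$.

c) Nonlinear Lipschitz constraints $a(x)=c$ are covered by taking for $Z$ the graph of $a$, and for $P$ a multiple of the projection onto $x$.

Our benchmark is the *worst-case duality gap* $\Gamma$. It is the supremum of the duality gaps of the problems

$$\min_{z\in Z}\ \{\tau g(z)+r\|Pz\|^2+p^\top z+|Az-c'|\}\,,\qquad \tau,r>0,\ \ p\in\mathbb R^N,\ \ c'\in\mathbb R^m. \tag{1.3}$$

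Drawing a point from an optimal mixture shows that $\Gamma\le\Omega$. Suppose that $g$ is linear and $\|Pz\|^2$ is affine on $Z$. This holds for mixed 0-1 linear programs, and in case a) for subsets of a sphere. Then $\Gamma$ is simply the largest gap over all linear costs and right-hand sides.

The proximal term charges a mixture for its *variance*

$$\delta(\mu):=\mathbb E_\mu\|P(z-\bar\mu)\|^2\le1\,.$$

We will see that the algorithm can remain at a mixture of large variance only if $\Gamma$ is large.

This requires a smooth penalty. A differentiable convex function $h$ on $\mathbb R^m$ is *$\beta$-smooth* if

$$h(u+w)\le h(u)+\nabla h(u)^\top w+\tfrac\beta2|w|^2\qquad\text{for all }u,w\,. \tag{1.4}$$

The norm is *$\kappa$-smoothable* if some $1$-smooth $h_1$ satisfies $|u|\le h_1(u)\le|u|+\kappa/2$ for all $u$. Nesterov's construction [21] gives $\kappa=p-1$ for $\ell_p$ with $2\le p<\infty$. Combined with John's theorem, it gives $\kappa=m$ for every norm. For $\ell_\infty$, the function $\ln\sum_j2\cosh u_j$ gives $\kappa=2\ln(2m)$.

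### 1.2. Content of the Paper

**Theorem 1.2.** *Let Assumption 1.1 hold and let the norm be $\kappa$-smoothable. Let $\gamma>0$ satisfy $\Gamma\le\gamma\le\Omega/2$, and set $R:=\Omega/\gamma$. Algorithm 3.1, applied to a rescaling of $h_1$, returns a point $z\in Z$ with*

$$\mathbb Ef(z)\le v_c+11\,\gamma\sqrt{\kappa\log_2R}\,.$$

*The number of calls to (1.2) and to $\nabla h_1$ is bounded by a universal polynomial in $n$ and $R$.*

The condition $\gamma\le\Omega/2$ can always be met by enlarging $\Omega$. If $\Gamma$ is unknown, one may try $\gamma=\Omega/2,\Omega/4,\dots$ down to a tolerance and keep the best output. In particular, the algorithm approaches the global optimum whenever $\Gamma=0$.

In §2 we assume that local minima can be computed, and show that each doubling of $r$ then costs a bounded amount. In §3 we remove that assumption. We also prove that the factor $\sqrt\kappa$ is unavoidable in an oracle model (§3.5), and obtain exactly feasible points for inequality constraints under a Slater condition (§3.6).

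The result has three limits. It compares the output with the worst gap in the family (1.3), not with the gap of the single instance. It does not apply to the unmodified algorithm of [8]. Finally, the degree of our polynomial is large, and we have not tried to reduce it.

**Remark 1.3.** Earlier guarantees are of two kinds.

(i) For separable problems, the Shapley–Folkman estimate of the gap [1] has constructive versions [24, 25, 10, 11]. They attain that particular estimate, which can be far above $\Gamma$. It is uninformative when the constraints outnumber the blocks.

(ii) For $Z=\{0,1\}^n$, algorithms competing with hereditary discrepancy are due to Bansal [3] for $\ell_\infty$, to Larsen [16] for $\ell_2$, and to Dadush, Nikolov, Talwar and Tomczak-Jaegermann [7] for all norms. Theorem 1.2 extends this kind of guarantee to continuous and mixed-integer domains and to nonlinear costs.

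We borrow from [3] the idea that the existence of a good rounding supplies a good second-order direction. Smoothed norms are used for discrepancy in [22], and variance as a measure of nonconvexity comes from Cassels [6]. Escaping saddle points by noise is studied in [14], with Gaussian smoothing in [15], and for Moreau envelopes under regularity assumptions in [9]. The new step here is Proposition 3.4, which derives a quantitative saddle property from the duality gap, with no regularity of $Z$ or $g$. □

### 1.3. General Properties of the Relaxed Envelope

Until the end of §3.4, $h$ is a $\beta$-smooth convex function, and $\gamma$ and $R$ are as in Theorem 1.2. We minimize $g(z)+h(Az)$ over $Z$. Define

$$\begin{aligned}
F_r(\mu,y)&:=\mathbb E_\mu\big[g(z)+r\|Pz-y\|^2\big]+h(A\bar\mu)\\
&\phantom{:}=\mathbb E_\mu g+h(A\bar\mu)+r\delta(\mu)+r\|P\bar\mu-y\|^2\,,\\
\tilde\varphi_r(y)&:=\min_\mu F_r(\mu,y)\,.
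\end{aligned} \tag{1.5}$$

Thus $\tilde\varphi_r$ is the relaxed Moreau envelope of [8], with $h$ in place of the constraints. The constant $v_h:=\tilde\varphi_0$ is the Lagrangian bound. Clearly

$$\tilde\varphi_r\ge v_h\,,\qquad\text{and}\qquad\tilde\varphi_r(y)\le v_h+r\ \text{ for }y\in P\operatorname{co}Z\,. \tag{1.6}$$

By Carathéodory's theorem, mixtures with $N+3$ atoms suffice to reproduce $\bar\mu$, $\mathbb E_\mu g$ and $\delta(\mu)$. Compactness then shows that the minimum in (1.5) is attained, and that

$$d_r(y):=\min\{\delta(\mu):\ \mu\text{ is optimal at }y\}$$

is a lower semicontinuous function of $y$.

To *extract* a point from a mixture, replace the atoms lying in each fiber of $P$ by their barycenter. Then choose the resulting atom with the least value of $g(z)+h(Az)$. It lies in $Z$ by Assumption 1.1.

**Lemma 1.4.** *If $r\ge\beta\Omega^2$, the point $z$ extracted from $\mu$ satisfies $g(z)+h(Az)\le F_r(\mu,y)$ for every $y$.*

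*Proof.* Merging atoms preserves $\bar\mu$ and $\delta(\mu)$, and does not increase $\mathbb E_\mu g$. If $z,z'$ are independent draws from the merged mixture, then

$$\mathbb E|A(z-\bar\mu)|^2\le\mathbb E|A(z-z')|^2\le\Omega^2\,\mathbb E\|P(z-z')\|^2=2\Omega^2\delta(\mu)\,.$$

By (1.4), $\mathbb Eh(Az)\le h(A\bar\mu)+r\delta(\mu)$. The best atom is at least as good as the average. □

Call a mixture *short* if $|A(z-\bar\mu)|\le2\gamma$ for each of its atoms $z$. The next lemma is the only point at which the analysis of the algorithms uses the duality gap. The second half of its proof is the argument of Swamy, Traub, Vargas Koch and Zenklusen [23], which builds on Linhares and Swamy [18].

**Lemma 1.5.** *For every $r>0$ and $y\in\mathbb R^n$, some optimal mixture in (1.5) is short.*

*Proof.* Let $\mu$ be optimal, $x:=\bar\mu$ and $\lambda:=\nabla h(Ax)$. Let $\ell\ge0$ be the minimand of (1.2) minus its minimal value. The set $V:=\{z\in Z:\ell(z)=0\}$ is compact.

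Moving $\mu$ toward the point mass at any $z\in Z$ cannot decrease $F_r$, so $\ell(z)\ge\mathbb E_\mu\ell$. Hence $\mu$ is carried by $V$. Every mixture on $V$ with mean $x$ has the same value of $F_r$. It therefore suffices to prove

$$x\in\operatorname{co}\{z\in V:\ |A(z-x)|\le2\gamma\}\,. \tag{1.7}$$

(i) We claim that each $x'\in\operatorname{co}V$ is the mean of a mixture on $V$ with $\mathbb E|A(z-x')|\le\gamma$. Up to an additive constant, the problem

$$\min_{z\in Z}\ \{\tau\ell(z)+p^\top(z-x')+|A(z-x')|\}$$

belongs to the family (1.3). A mixture on $V$ with mean $x'$ shows that its Lagrangian bound is at most $0$. Its optimal value is thus at most $\gamma$. As $\tau\to\infty$, its minimizers have their cluster points in $V$. Consequently

$$\min_{z\in V}\ \{p^\top(z-x')+|A(z-x')|\}\le\gamma\qquad\text{for all }p\,. \tag{1.8}$$

If the claim failed, the compact set $\operatorname{co}\{(z-x',|A(z-x')|):z\in V\}$ would miss $\{0\}\times(-\infty,\gamma]$. Strict separation would give $p$ and $t\ge0$ with

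$$p^\top(z-x')+t|A(z-x')|>t\gamma\qquad\text{for all }z\in V\,.$$

The case $t=0$ contradicts $x'\in\operatorname{co}V$, and the case $t>0$ contradicts (1.8).

(ii) Fix $p$, and let $x'$ maximize $p^\top x'$ over the points of $\operatorname{co}V$ with $|A(x'-x)|\le\gamma$. The mixture given by (i) has an atom $z$, of weight $t>0$, with $|A(z-x')|\le\gamma$. Replacing this atom by $x$ shows that $x'':=x'+t(x-z)$ lies in $\operatorname{co}V$. Moreover

$$x''-x=(1-t)(x'-x)+t(x'-z)\,,$$

so $|A(x''-x)|\le\gamma$. The maximality of $x'$ gives $p^\top z\ge p^\top x$. Since $|A(z-x)|\le2\gamma$ and $p$ is arbitrary, (1.7) follows by separation. □

A short mixture tells us how to move the center $y$. The following inequality holds at every center, whether or not the mixture is optimal there.

**Lemma 1.6.** *Let $\mu$ be short, let $z$ have law $\mu$, and set $w:=P(z-\bar\mu)$. For all $y\in\mathbb R^n$, $s\in\mathbb R$ and $t\in[0,1]$,*

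$$\mathbb E\,\tilde\varphi_r(y+sw)\le(1-t)\tilde\varphi_r(y)+tF_r(\mu,y)+2\beta\gamma^2t^2+r\delta(\mu)(s^2-2st)\,. \tag{1.9}$$

*Proof.* Let $\nu$ be optimal at $y$, and set $\nu':=(1-t)\nu+t\mu$. Let $\nu_z$ be $(1-t)\nu$ plus a mass $t$ at $z$. Then $\bar\nu_z=\bar\nu'+t(z-\bar\mu)$, and

$$\tilde\varphi_r(y+sw)\le F_r(\nu_z,y+sw)=F_r(\nu_z,y)-2rs\,w^\top(P\bar\nu'+tw-y)+rs^2\|w\|^2\,.$$

Since $\mathbb Ew=0$, the last two terms have expectation $r\delta(\mu)(s^2-2st)$. By (1.4) and shortness,

$$\mathbb EF_r(\nu_z,y)\le F_r(\nu',y)+\tfrac\beta2t^2(2\gamma)^2\,.$$

The convexity of $F_r(\cdot,y)$ completes the proof. □

## 2. Nonconvex Problems: Conceptual Forms

Set

$$r_0:=\beta\gamma^2\,,\qquad r_j:=2^jr_0\,,\qquad J:=\lceil2\log_2R\rceil\,.$$

Then $r_{J-1}<\beta\Omega^2\le r_J$ and $2\le J\le3\log_2R$.

We first show that parasitic local minima have small variance.

**Theorem 2.1.** *If $y$ is a local minimum of $\tilde\varphi_r$, then*

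$$r\,d_r(y)\le2r_0\qquad\text{and}\qquad\tilde\varphi_{2r}(y)\le\tilde\varphi_r(y)+2r_0\,.$$

*Proof.* Take a short optimal mixture $\mu$ at $y$ (Lemma 1.5). With $s=t$, inequality (1.9) reads

$$\mathbb E\,\tilde\varphi_r(y+tw)\le\tilde\varphi_r(y)+t^2\big(2r_0-r\delta(\mu)\big)\,.$$

Taking $t>0$ small gives $r\delta(\mu)\le2r_0$.

The quadratic $F_r(\mu,\cdot)$ majorizes $\tilde\varphi_r$ and agrees with it at $y$. Hence $y$ minimizes this quadratic, which means $y=P\bar\mu$. Therefore $\tilde\varphi_{2r}(y)\le F_{2r}(\mu,y)=\tilde\varphi_r(y)+r\delta(\mu)$. □

This suggests running through a range of values of $r$.

**Algorithm 2.2 (Conceptual doubling algorithm).**

STEP 0. Take $y_0\in PZ$ and set $j=0$.

STEP 1. Find any local minimum $y_{j+1}$ of $\tilde\varphi_{r_j}$ with $\tilde\varphi_{r_j}(y_{j+1})\le\tilde\varphi_{r_j}(y_j)$.

STEP 2. Increase $j$ by $1$. If $j<J$, go to Step 1.

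STEP 3. Return the point extracted from a mixture optimal for $\tilde\varphi_{r_J}(y_J)$. □

**Theorem 2.3.** *The output $z$ satisfies $g(z)+h(Az)\le v_h+(2J+1)\beta\gamma^2$.*

*Proof.* By (1.6), $\tilde\varphi_{r_0}(y_0)\le v_h+r_0$. By Theorem 2.1, $\tilde\varphi_{r_{j+1}}(y_{j+1})\le\tilde\varphi_{r_j}(y_j)+2r_0$. Sum these inequalities and apply Lemma 1.4. □

**Remark 2.4.** The order $J$ is attained by this algorithm. Let $e_0,\dots,e_q$ be an orthonormal basis, and take

$$z_i:=2^{-1-i/2}e_i,\quad Z:=\{\pm z_i\},\quad g(\pm z_i):=i/6,\quad Az_i:=1,\quad h(u):=u^2/2\,.$$

We may use $P=I$, $\beta=\gamma=1$ and $\Omega=2^{(q+3)/2}$. Then $r_j=2^j$, $J=q+3$ and $v_h=0$.

For $j\le q+1$, the optimal mixture at $y=0$ is uniform on $\pm z_i$, where $i=\min\{j,q\}$. All other points have strictly larger Lagrangian value. For $y$ near $0$, therefore,

$$\tilde\varphi_{r_j}(y)=\tilde\varphi_{r_j}(0)+r_j\|y\|^2-2r_j^2(z_i^\top y)^2\ge\tilde\varphi_{r_j}(0)\,,$$

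and the algorithm may stay at $0$.

For $j\ge q+2$ and $y$ near $z_q$, the point $z_q$ is the unique minimizer of (1.2) with $\lambda=1$. Thus $z_q$ is a local minimum, with value $q/6+1/2<\tilde\varphi_{r_j}(0)$. The algorithm may move there and return it. □

## 3. Nonconvex Problems: Implementable Forms

Algorithm 2.2 needs exact local minima of a nonsmooth nonconvex function. The proximal iteration may instead stop at a saddle point, or converge very slowly. We now obtain the same guarantee, up to a constant factor, from the oracle (1.2).

### 3.1. Introducing the Perturbations

Set

$$\varepsilon:=R^{-2}\le\tfrac14\,,\qquad\sigma:=\Big(\frac{\varepsilon}{8n}\Big)^2.$$

Let $K$ be the least positive integer with

$$512\,nK^2\,2^{-K}\le\varepsilon^2\sigma^2\,, \tag{3.1}$$

and define

$$\eta:=2^{-K},\quad\alpha:=\frac\eta{128},\quad L:=\Big\lceil\frac\varepsilon{n\eta^2}\Big\rceil,\quad M:=\Big\lceil\frac4{\alpha^2}\Big\rceil,\quad\varrho:=\sigma\Big(\frac{\alpha^2}{8n}\Big)^2.$$

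These numbers and their inverses are bounded by polynomials in $n$ and $R$. Since $n\eta\le\varepsilon$, we have $L\ge2^K\ge K$.

Given $r\ge r_0$ and $y$, our *black box* returns a mixture $\hat\mu$ with

$$F_r(\hat\mu,y)\le\tilde\varphi_r(y)+2r\varrho\,. \tag{3.2}$$

We write $\hat u(y)$ for the image under $P$ of the mean of $\hat\mu$.

The black box is implemented by the Frank–Wolfe method [13]. At step $i=0,1,\dots$, solve (1.2) with $\lambda=\nabla h(A\bar\mu)$, and move the current mixture $\mu$ a fraction $t_i=2/(i+2)$ toward the solution. By convexity and (1.4), the errors satisfy

$$E_{i+1}\le(1-t_i)E_i+\tfrac12\beta\Omega^2t_i^2\,.$$

Hence $E_i\le2\beta\Omega^2/(i+2)$ for $i\ge1$. Since $\beta\Omega^2\le rR^2$, a total of $\lceil R^2/\varrho\rceil$ oracle calls ensures (3.2).

**Algorithm 3.1 (Perturbed primal-proximal algorithm).** All vectors $\xi$ and $\zeta$ below are independent standard Gaussian vectors in $\mathbb R^n$.

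STEP 0. Take $y\in PZ$ and set $r=r_0$.

STEP 1. Draw $k^*$ uniformly from $\{0,\dots,L-1\}$. Set $y_0=y$ and, for $k<k^*$, compute

$$y_{k+1}=\frac1M\sum_{i=1}^M\hat u(y_k+\sigma\xi_{k,i})+\eta\zeta_k\,. \tag{3.3}$$

STEP 2. Replace $y$ by $y^+:=\hat u(y_{k^*}+\sigma\xi)$, and then $r$ by $2r$. If $r<r_J$, go to Step 1.

STEP 3. Call the black box at $y$ and return the point extracted from its mixture. □

Without the perturbations, (3.3) is the relaxed proximal iteration of [8]. We analyze one stage, with $r\in\{r_0,\dots,r_{J-1}\}$ and $y_0\in P\operatorname{co}Z$ fixed. Note that $r\varepsilon\le r_0$. For the analysis, we let (3.3) run indefinitely.

### 3.2. Some Technical Results

The function

$$\psi(y):=\tfrac12\|y\|^2-\frac{\tilde\varphi_r(y)}{2r}$$

is a maximum of affine functions with slopes $P\bar\mu$. It is therefore convex and Lipschitz. Where it is differentiable, its gradient $u(y)$ equals $P\bar\mu$ for every optimal $\mu$. Define

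$$\psi_\sigma(y):=\mathbb E\psi(y+\sigma\xi),\qquad T(y):=\nabla\psi_\sigma(y)=\mathbb Eu(y+\sigma\xi),\qquad H(y):=\nabla^2\psi_\sigma(y)\succeq0\,,$$

and

$$\Phi(y):=\frac1r\,\mathbb E\tilde\varphi_r(y+\sigma\xi)=\|y\|^2+n\sigma^2-2\psi_\sigma(y)\,. \tag{3.4}$$

Differentiating the Gaussian density gives

$$H(y)=\sigma^{-1}\,\mathbb E\big[u(y+\sigma\xi)\,\xi^\top\big]\,. \tag{3.5}$$

**Lemma 3.2.** *For all $y,w\in\mathbb R^n$:*

*(i) $\|H(y)\|\le1/\sigma$;*

*(ii) $\|T(y+w)-T(y)-H(y)w\|\le\|w\|^2/\sigma^2$;*

*(iii) $\|H(y+w)\|\le2\|H(y)\|+3\|w\|^2/\sigma^3$.*

*Proof.* Fix $u_0\in PZ$ and a unit vector $e$. The function $e^\top(T-u_0)$ is the Gaussian convolution of a function bounded by $1$ in absolute value. Differentiating the density along $k$ unit vectors multiplies it by $\sigma^{-k}$ times a Hermite polynomial of second moment at most $k!$. The $k$-th directional derivatives of $e^\top T$ are thus bounded by $\sqrt{k!}\,\sigma^{-k}$.

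The cases $k=1$ and $k=2$ give (i) and (ii). The case $k=3$ gives

$$H(y+w)+H(y-w)\preceq2H(y)+\sqrt6\,\sigma^{-3}\|w\|^2I\,.$$

Both matrices on the left are positive semidefinite, so (iii) follows. □

**Lemma 3.3.** *For every $y$,*

$$\mathbb E\|\hat u(y+\sigma\xi)-u(y+\sigma\xi)\|^2\le\alpha^2/4\,. \tag{3.6}$$

*Consequently, (3.3) can be written*

$$y_{k+1}=T(y_k)+\chi_k+\eta\zeta_k\,, \tag{3.7}$$

*where, conditionally on the past, $\chi_k$ is independent of $\zeta_k$ and $\mathbb E\|\chi_k\|^2\le\alpha^2$.*

*Proof.* Put $y':=y+\sigma\xi$. By (3.2), $\hat u(y')$ is a $\varrho$-subgradient of $\psi$ at $y'$. Apply the subgradient inequalities for $\hat u$ and $u$ along the $i$-th coordinate vector $e_i$. For $t>0$ they give

$$|\hat u_i(y')-u_i(y')|\le\frac{\psi(y'+te_i)+\psi(y'-te_i)-2\psi(y')+\varrho}t\,.$$

By Lemma 3.2(i), the right-hand side has expectation at most $t/\sigma+\varrho/t$. For $t=\sqrt{\varrho\sigma}$ this equals $\alpha^2/(4n)$. Since $\|\hat u-u\|\le1$, we have $\|\hat u-u\|^2\le\sum_i|\hat u_i-u_i|$, which proves (3.6).

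The average of $M$ exact values $u(y_k+\sigma\xi_{k,i})$ deviates from $T(y_k)$ by at most $1/M\le\alpha^2/4$ in mean square. Minkowski's inequality gives the bound on $\chi_k$. □

### 3.3. Calm Points of the Smoothed Envelope

Call $y$ *calm* if $\|H(y)\|\le2$. Calm points will replace the local minima of §2: they have the property of Theorem 2.1 on average, and the iteration cannot stay away from them.

**Proposition 3.4.** *If $y$ is calm, then $\mathbb E\,d_r(y+\sigma\xi)\le10\,r_0/r+\varepsilon$.*

*Proof.* Let $\psi$ be differentiable at $y'$, and let $\mu$ be a short optimal mixture at $y'$. For every $y''$,

$$\frac1rF_r(\mu,y'')=\|y''\|^2-2\big[\psi(y')+u(y')^\top(y''-y')\big]\,.$$

The average suboptimality of $\mu$ around $y$ is therefore

$$b(y'):=\frac1r\,\mathbb EF_r(\mu,y+\sigma\xi)-\Phi(y)=2\big[\psi_\sigma(y)-\psi(y')-u(y')^\top(y-y')\big]\,.$$

Apply Lemma 1.6 at the center $y+\sigma\xi$, and average over $\xi$. With $w$ as in that lemma, we get

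$$\mathbb E\Phi(y+sw)\le\Phi(y)+t\,b(y')+\frac{2r_0}rt^2+\delta(\mu)(s^2-2st)\,. \tag{3.8}$$

Take $s:=\sigma^{3/2}/2$ and $t:=5s\le1$. By Lemma 3.2(iii), $\|H\|\le5$ on the ball of radius $s$ around $y$. Since $\|w\|\le1$ and $\mathbb Ew=0$, Taylor's formula in (3.4) gives

$$\mathbb E\Phi(y+sw)\ge\Phi(y)+s^2\delta(\mu)-5s^2\delta(\mu)\,.$$

Comparison with (3.8) yields $5s^2\delta(\mu)\le5s\,b(y')+50s^2r_0/r$. Hence

$$d_r(y')\le10\,r_0/r+b(y')/s\,.$$

Now let $y'=y+\sigma\xi$. By (3.5) and calmness,

$$\mathbb E\,b(y')=2\sigma\,\mathbb E\big[u(y')^\top\xi\big]=2\sigma^2\operatorname{tr}H(y)\le4n\sigma^2\,.$$

Finally, $4n\sigma^2/s=8n\sqrt\sigma=\varepsilon$. □

**Lemma 3.5.** *Set $\rho:=\sigma\sqrt{\eta/32}$. If $y_k$ is not calm then, conditionally on the past,*

$$\mathbb E\sum_{j=0}^{K-1}\|y_{k+j+1}-y_{k+j}\|^2\ge\frac{\rho^2}{2K}\,.$$

*Proof.* Let $e$ be a unit eigenvector of $H(y_k)$ with eigenvalue $\omega>2$. Set

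$$w_j:=y_{k+j}-y_k\,,\qquad a:=e^\top(T(y_k)-y_k)\,.$$

By (3.7) and Lemma 3.2(ii),

$$e^\top w_{j+1}=\omega\,e^\top w_j+a+\eta\,e^\top\zeta_{k+j}+\theta_j\,,\qquad|\theta_j|\le\frac{\|w_j\|^2}{\sigma^2}+\|\chi_{k+j}\|\,.$$

Solving this recursion gives

$$\omega^{1-K}e^\top w_K=S+\sum_{j<K}\omega^{-j}\theta_j\,,\qquad\text{where }S:=\sum_{j<K}\omega^{-j}\big(a+\eta\,e^\top\zeta_{k+j}\big)\,.$$

The variable $S$ is Gaussian with variance at least $\eta^2$. So the event $|S|\le\eta/4$ has probability less than $1/5$. By Markov's inequality, the event $\sum_{j<K}2^{-j}\|\chi_{k+j}\|>\eta/16$ has probability at most $32\alpha/\eta=1/4$.

Suppose that neither event occurs. If we had $\|w_j\|\le\rho$ for all $j\le K$, then, since $\rho\le1/16$,

$$|S|\le2\eta\rho+\frac{2\rho^2}{\sigma^2}+\frac\eta{16}\le\frac\eta4\,,$$

a contradiction. Thus some $\|w_j\|$ with $j\le K$ exceeds $\rho$ with probability at least $1/2$. In that case the sum of the squared steps is at least $\rho^2/K$, by the Cauchy–Schwarz inequality. □

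**Proposition 3.6.** *The point $y_{k^*}$ is calm with probability at least $1-\varepsilon$, and*

$$\mathbb E\Phi(y_{k^*})\le\Phi(y_0)+4\varepsilon\,.$$

*Proof.* The convexity of $\psi_\sigma$ gives, for all $y,y'$,

$$\Phi(y')-\Phi(y)\le\|y'-T(y)\|^2-\|y-T(y)\|^2\le2\|y'-T(y)\|^2-\tfrac12\|y'-y\|^2\,.$$

By Lemma 3.3, $\mathbb E\|y_{k+1}-T(y_k)\|^2\le\alpha^2+n\eta^2\le2n\eta^2$. Therefore

$$\mathbb E\Phi(y_{k+1})\le\mathbb E\Phi(y_k)-\tfrac12\,\mathbb E\|y_{k+1}-y_k\|^2+4n\eta^2\,. \tag{3.9}$$

Since $n\eta^2k^*\le\varepsilon$, this proves the second assertion.

Jensen's inequality gives $\psi_\sigma\ge\psi$, so

$$\Phi(y_0)\le\tilde\varphi_r(y_0)/r+n\sigma^2\,. \tag{3.10}$$

With (1.6), it follows that $\Phi(y_0)-\inf\Phi\le2$. Summing (3.9) over $k<2L$ now gives

$$\sum_{k<2L}\mathbb E\|y_{k+1}-y_k\|^2\le4+16n\eta^2L\,.$$

Next, sum Lemma 3.5 over $k<L$. Each step is counted at most $K$ times, and $K\le L$. Hence

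$$\Pr(y_{k^*}\text{ is not calm})\le\frac{2K^2}{\rho^2}\Big(\frac4L+16n\eta^2\Big)\le\frac{2K^2}{\rho^2}\cdot\frac{8n\eta^2}\varepsilon=\frac{512\,nK^2\eta}{\varepsilon\sigma^2}\,.$$

By (3.1), this is at most $\varepsilon$. □

### 3.4. The Guarantee

**Theorem 3.7.** *Let Assumption 1.1 hold, let $h$ be convex and $\beta$-smooth, and let $\gamma>0$ satisfy $\Gamma\le\gamma\le\Omega/2$. Algorithm 3.1 makes a number of oracle calls polynomial in $n$ and $R=\Omega/\gamma$, and returns $z\in Z$ with*

$$\mathbb E\big[g(z)+h(Az)\big]\le v_h+54\,\beta\gamma^2\log_2R\,.$$

*Proof.* Consider one stage and put $y':=y_{k^*}+\sigma\xi$. Let $\mu$ be optimal at $y'$, with $\delta(\mu)=d_r(y')$. Almost surely $P\bar\mu=u(y')$, so (1.5) gives

$$\tilde\varphi_{2r}(y^+)\le F_{2r}(\mu,y^+)\le\tilde\varphi_r(y')+r\,d_r(y')+2r\|u(y')-\hat u(y')\|^2\,.$$

We bound the expectations of the three terms:

$$\begin{aligned}
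\mathbb E\tilde\varphi_r(y')&\le\tilde\varphi_r(y_0)+r(n\sigma^2+4\varepsilon)&&\text{[Proposition 3.6 and (3.10)]}\\
r\,\mathbb Ed_r(y')&\le10r_0+2r\varepsilon&&\text{[Propositions 3.4 and 3.6, and }d_r\le1]\\
2r\,\mathbb E\|u(y')-\hat u(y')\|^2&\le r\alpha^2/2&&\text{[(3.6)].}
\end{aligned}$$

Since $n\sigma^2+\alpha^2/2\le\varepsilon$ and $r\varepsilon\le r_0$, we obtain

$$\mathbb E\tilde\varphi_{2r}(y^+)\le\tilde\varphi_r(y_0)+17r_0\,.$$

The point $y^+$ lies in $P\operatorname{co}Z$, so the same estimate applies to the next stage.

By (1.6), the initial value is at most $v_h+r_0$. The error of the last black-box call is at most $2r_J\varrho\le r_0$. Lemma 1.4 therefore bounds the expected value of the output by

$$v_h+(17J+2)r_0\le v_h+18Jr_0\le v_h+54\,r_0\log_2R\,.$$

There are at most $JLM+1$ black-box calls, each making $\lceil R^2/\varrho\rceil$ calls to (1.2) and to $\nabla h$. □

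*Proof of Theorem 1.2.* The function $h(u):=h_1(\beta(u-c))/\beta$ is $\beta$-smooth and satisfies

$$|u-c|\le h(u)\le|u-c|+\frac\kappa{2\beta}\,.$$

Theorem 3.7 gives

$$\mathbb Ef(z)\le v_c+\frac\kappa{2\beta}+54\,\beta\gamma^2\log_2R\,.$$

Choose $\beta:=\gamma^{-1}\sqrt{\kappa/(108\log_2R)}$. The last two terms then add up to $2\gamma\sqrt{27\kappa\log_2R}$, and $2\sqrt{27}<11$. □

### 3.5. An Example: The Dependence on the Norm Is Necessary

For the cube, a logarithmic factor is achievable in every norm [7]. This fails for general sets. The following construction adapts the hidden-direction argument used for oracle lower bounds on the radii of convex bodies [5].

**Theorem 3.8.** *Let $\kappa>1$, let $Z$ be the Euclidean unit sphere of $\mathbb R^m$, and take $g=0$, $A=I$, $c=0$, $P=I/2$, $\Omega=2$. There is a family of $\kappa$-smoothable norms, each with $v_c=0$ and $\Gamma\le\kappa^{-1/2}$, having the following property.*

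*Suppose that a randomized algorithm accesses the norm only through $Q$ evaluations of the value and a subgradient of $|\cdot|$ or of $h_1$, and returns $z\in Z$. Then, for some norm in the family,*

$$\Pr\big(f(z)=1\big)\ge1-2(Q+1)\exp\Big(-\frac m{2\kappa}\Big)\,.$$

*Proof.* For a unit vector $e$, set

$$\Lambda:=\{\lambda:\ \|\lambda\|\le1,\ |e^\top\lambda|\le\kappa^{-1/2}\}\,,$$

$$|u|:=\max_{\lambda\in\Lambda}\lambda^\top u\,,\qquad h_1(u):=\frac\kappa2+\max_{\lambda\in\Lambda}\Big\{\lambda^\top u-\frac\kappa2\|\lambda\|^2\Big\}\,.$$

Then $\kappa^{-1/2}\|u\|\le|u|\le\|u\|$ and $|u|\le h_1(u)\le|u|+\kappa/2$. The gradient of $h_1$ is $1/\kappa$-Lipschitz in the Euclidean norm, so $h_1$ is $1$-smooth for $|\cdot|$.

The costs in (1.3), apart from the penalty, are affine on $Z$. Each $x$ in the unit ball is the mean of a mixture on the ends of the chord through $x$ parallel to $e$. For this mixture,

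$$\mathbb E|z-x|=\kappa^{-1/2}\,\mathbb E\|z-x\|\le\kappa^{-1/2}\sqrt{1-\|x\|^2}\,.$$

Hence $\Gamma\le\kappa^{-1/2}$.

At a query $u$ with $|e^\top u|<\kappa^{-1/2}\|u\|$, all answers coincide with those for the Euclidean ball in place of $\Lambda$. The same holds at $u=0$ if the oracle returns the subgradient $0$.

Fix the random choices of the algorithm and run it with the Euclidean answers. Its queries and its output form at most $Q+1$ vectors, which do not depend on $e$. Now draw $e$ uniformly from the sphere. By the standard estimate for spherical caps [2], each nonzero one of these vectors violates the strict inequality above with probability at most $2\exp(-m/(2\kappa))$. If none does, the true run is identical and its output has $|z|=1$. Averaging over the random choices gives a fixed $e$ with the stated bound. □

Thus, for $\kappa\le m/\ln^2m$, any algorithm making polynomially many queries loses at least $\sqrt\kappa\,\Gamma$ with probability tending to $1$. On these instances, Theorem 1.2 applies with $\gamma=\kappa^{-1/2}$ and $R=2\sqrt\kappa$. Its dependence on $\kappa$ is therefore optimal up to the square root of a logarithm.

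### 3.6. Case of Inequality Constraints and of 0-1 Variables

We return to the problem studied in [8]:

$$\min g(z)\,,\qquad z\in Z,\quad Az\ge c\,. \tag{3.11}$$

Write $\mathbf 1$ for the vector of ones, and let $v(t)$ be the Lagrangian bound of (3.11) with right-hand side $c+t\mathbf 1$. We still define $\Gamma$ by (1.3), with the two-sided penalty $|\cdot|=\|\cdot\|_\infty$.

**Corollary 3.9.** *Let Assumption 1.1 hold, let $\gamma$ and $R$ be as in Theorem 1.2, and set*

$$\theta:=60\,\gamma\sqrt{\ln(m+1)\log_2R}\,.$$

*Assume that some $x\in\operatorname{co}Z$ satisfies $Ax\ge c+\theta\mathbf 1$. Let $\pi>0$ satisfy $v(\theta)\le v(0)+\pi\theta$. With probability at least $1/2$, Algorithm 3.1 with the penalty $h$ below returns a point feasible in (3.11), of cost at most $v(0)+2\pi\theta$.*

*Proof.* Let $\nu(z):=\max_j(c-Az)_j$ and $\hat f(z):=g(z)+2\pi\max\{0,\theta+\nu(z)\}$. The Lagrangian bound $\hat v$ for $\hat f$ satisfies $\hat v\le v(\theta)$, and $\hat f\ge\hat v$ on $Z$. For $a>0$, take

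$$h(u):=\frac{2\pi}a\ln\Big(1+\sum_j\exp\big(a(c_j+\theta-u_j)\big)\Big)\,.$$

This function is $2\pi a$-smooth. It majorizes the penalty in $\hat f$ and exceeds it by at most $2\pi\ln(m+1)/a$. With the best choice of $a$, Theorem 3.7 gives

$$\mathbb E\hat f(z)-\hat v\le4\pi\gamma\sqrt{54\ln(m+1)\log_2R}\le\pi\theta/2\,.$$

By Markov's inequality, with probability at least $1/2$,

$$g(z)\le\hat f(z)\le\hat v+\pi\theta\le v(0)+2\pi\theta\,.$$

Suppose that this holds and that $\nu:=\nu(z)>0$. The convexity of $v$ gives $g(z)\ge v(-\nu)\ge v(0)-\pi\nu$. Then $\hat f(z)\ge v(0)+2\pi\theta+\pi\nu$, a contradiction. □

For pure 0-1 linear problems, the parameter $R$ disappears.

**Corollary 3.10.** *Let $Z\subset\{0,1\}^n$, let $g$ be linear, and let the norm be $\kappa$-smoothable. Let $\gamma>0$ bound the duality gap of (1.1) for all linear costs and right-hand sides. A number of linear minimizations over $Z$ polynomial in $n$ yields $z\in Z$ with*

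$$\mathbb Ef(z)\le v_c+11\,\gamma\sqrt{\kappa\log_2(2n^{3/2})}\,.$$

*Proof.* Let $[z,z']$ be an edge of $\operatorname{co}Z$. Take a large multiple of a cost exposing this edge, and the right-hand side $A(z+z')/2$. The resulting gap is at least $|A(z-z')|/2$, so $|A(z-z')|\le2\gamma$.

Any two vertices of a 0-1 polytope in $\mathbb R^n$ are joined by a path of at most $n$ edges [20]. Hence $\operatorname{diam}AZ\le2n\gamma$. Apply Theorem 1.2 with $P=I/\sqrt n$ and $\Omega=2n^{3/2}\gamma$. □

For the full cube and the maximum norm, the rounding argument of [19], used with random signs, bounds $\Gamma$ by the hereditary discrepancy of $A$. The heuristic then reproduces Bansal's theorem [3], with the factor $O(\sqrt{\log(2m)\log(2n)})$.

For instance, let $Az$ be the vector of the $n$ partial sums of $z$, with $g=0$ and $c=A\mathbf 1/2$. Here $\Gamma\le1$. The relaxed solution $\mathbf 1/2$ is unique, and the unperturbed iteration stays there for every $r$. Rounding its coordinates independently gives an error of order $\sqrt n$. Algorithm 3.1 gives an expected error $O(\log n)$.

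**General Conclusion.** The two obstacles identified in [8] concern a fixed proximal parameter: a small one leaves the relaxed solution in place, and a large one gives no control of the cost. With a smooth penalty, doubling the parameter avoids both. The worst-case duality gap bounds the loss at each doubling, and a point of $Z$ can be extracted after logarithmically many doublings. Random perturbation and averaging make this implementable with the Lagrangian oracle, for any compact domain and any lower semicontinuous cost.

We do not know whether the averaging in (3.3) can be dropped, or whether the number of oracle calls can be brought down to a practical size.
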